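\documentclass[11pt,leqno]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wone}{\ensuremath{\mathrm{W}[1]}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\row}{\mathit{row}}
\newcommand{\col}{\mathit{col}}

\begin{document}

\title{Candidate Control with Few Voters in Fallback Voting\\
and in Rank-Based Voting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erd\'elyi and Fellows asked for the complexity of control by adding or
deleting $k$ candidates in fallback voting with $n$ voters, parameterized by
$k+n$. We show that constructive control by adding is \wone-hard and that the
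other three problems are in FPT.

Our main result concerns all \emph{rank-based} systems: the anonymous,
monotone, homogeneous, polynomial-time systems that compare candidates by
their ranks alone, regardless of the number $m$ of candidates. Let
$\gamma_n(m)$ be the largest possible number of losers, none ranked first,
each of whom would catch up with a unique winner by gaining one place in every
vote. If $\gamma_n(m)\le m^{o(1)}$ for each $n$, then constructive control by
deleting is in FPT for $k+n$, and for fixed $n$ constructive control by adding
takes time $2^{m^{o(1)}}$ (polynomial time if $\gamma_n$ is bounded). If
$\gamma_n(m)\ge m^{\varepsilon}$ for some $n$, some $\varepsilon>0$ and all
large $m$, then the first problem is \wone-hard and the second is NP-complete
with $14n$ voters.
\end{abstract}

\section{Introduction}

A search engine that merges the output of a few ranking algorithms is holding
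an election. So is a laboratory that combines the gene rankings from a few
experiments. These elections have few voters and a great many candidates, and
it is the candidates that an outsider can most easily supply or suppress. The
voting systems vary: the winner may be chosen by median rank, by mean rank, by
the product of the ranks, or by the sum of their reciprocals. Which systems
are still hard to tamper with when the voters are few?

Erd\'elyi and Fellows~\cite{EF10} raised this question for fallback voting, a
median-rank system. They studied control by adding or deleting at most $k$
candidates, and asked what happens when the number of voters joins $k$ in the
parameter. We answer their question, and we then study it for every system that
evaluates a candidate anonymously, monotonically, homogeneously and
efficiently from his or her ranks alone.

One combinatorial quantity turns out to be decisive: how many candidates can
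be near-winners at the same time. If this number is subpolynomial, then making
a candidate win by deleting others is fixed-parameter tractable. If it grows
polynomially, then the problem is \wone-hard. The same threshold separates
subexponential time from NP-completeness for making a candidate win by adding
others, with a fixed number of voters. Median rank and reciprocal ranks lie on
the easy side. The mean, the trimmed means and the product lie on the hard
side. Growth that oscillates between the two regimes is also covered, under a
stronger complexity assumption (Corollary~\ref{cor:exact}).

The hardness proof is the main contribution. It has no formula for scores to
work with, and the system may react to a change of one rank in any monotone
way. We extract the gadgets from the near-winners themselves, and we use
symmetry to defeat every attack that bypasses the gadgets.

\section{Preliminaries}

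Constructive control is due to Bartholdi, Tovey, and Trick~\cite{BTT92}, and
destructive control to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}. For
Bucklin and fallback voting, the four problems of adding and deleting
candidates are $\mathrm{W}[2]$-hard for the parameter $k$
alone~\cite{EF10,EFRS15}.

The closest earlier work is that of Chen, Faliszewski, Niedermeier, and
Talmon~\cite{CFNT17}, who parameterize candidate control by the number of
voters. For plurality, veto, $t$-approval and $t$-veto, they show that the
constructive problems are \wone-hard but in XP, and that the destructive
problems are in FPT. For Borda and Copeland voting, they show that the
constructive problems are NP-hard with a constant number of voters. Their
results concern individual systems, and do not include Bucklin or fallback
voting. Our algorithms build on two ideas that they use: guessing the
candidates in decisive positions, and grouping the other candidates by their
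positions relative to a few distinguished ones. For control by adding
\emph{voters}, a dichotomy for pure scoring rules is due to Hemaspaandra,
Hemaspaandra, and Schnoor~\cite{HHS14}.

We write $\N=\{1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. The all-ones vector is
$\one$, the unit vectors are $\e_v$, and $\le$ compares vectors entry by
entry.

\subsection{Elections and Electoral Control}

An election $(C,V)$ has a set $C$ of candidates and a list $V$ of $n$ votes,
each a linear order of $C$. The \emph{rank vector} $r(d)\in\N^n$ of a
candidate $d$ lists the positions of $d$ in the votes, position $1$ being the
best.

\begin{definition}
A \emph{rank-based system} consists of a total preorder $\preceq$ (``at least
as good as'') on $\N^n$ for every $n$, with the following properties.
\begin{enumerate}
\item \emph{Anonymity:} permuting the entries of a vector gives an equivalent
vector.
\item \emph{Monotonicity:} $r\le r'$ implies $r\preceq r'$.
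\item \emph{Homogeneity:} repeating two vectors the same number of times does
not change how they compare.
\item \emph{Efficiency:} comparisons take time polynomial in $n$ and the
largest entry.
\end{enumerate}
The winners are the candidates with a best rank vector.
\end{definition}

We write $r\succ x$, and call $r$ \emph{worse} than $x$, if $r\preceq x$
fails. Vectors of different lengths are compared by repeating them to a common
length. By homogeneity this gives one total preorder on all vectors.

Examples are the scoring rules whose points do not depend on the number of
candidates (see~\cite{KIN19} for a discussion), such as plurality,
$t$-approval and reciprocal rank fusion~\cite{CCB09}. Borda voting is an
example, since it compares sums of ranks. So are the rank
product~\cite{BAAH04} and weighted averages of quantiles of the ranks
(compare~\cite{GLMP14}). Veto is not an example.

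In \emph{fallback voting}~\cite{BS09}, each voter ranks only the candidates he
or she approves of. We give the others the rank $\infty$, which adding and
deleting candidates do not change. Let $L(r)$ be the least integer that bounds
more than half of the entries of $r$, or $\infty$ if there is none. Let $s(r)$
count the finite entries that are at most $L(r)$. Then
\[
r\preceq x \iff L(r)<L(x),\ \text{ or }\ L(r)=L(x)\text{ and }s(r)\ge s(x).
\]
This preorder is monotone. Its restriction to complete votes is \emph{Bucklin
voting}, a rank-based system that refines median rank
aggregation~\cite{FKS03}.

We consider the following problems.

\begin{description}\setlength{\itemsep}{0pt}
\item[Name] Constructive Control by Adding Candidates.
\item[Instance] An election $(C\cup D,V)$ with qualified candidates $C$ and
spoilers $D$, a candidate $p\in C$, and $k\in\N$.
\item[Parameter] $k+n$.
\item[Question] Is $p$ the unique winner of $(C\cup D',V)$ for some
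$D'\subseteq D$ with $|D'|\le k$?
\end{description}

\begin{description}\setlength{\itemsep}{0pt}
\item[Name] Constructive Control by Deleting Candidates.
\item[Instance] An election $(C,V)$, a candidate $p\in C$, and $k\in\N$.
\item[Parameter] $k+n$.
\item[Question] Is $p$ the unique winner of $(C-D',V)$ for some
$D'\subseteq C-\{p\}$ with $|D'|\le k$?
\end{description}

The \emph{destructive} problems ask instead that $p$ not be the unique winner.
In running times, $m$ is the total number of candidates, including spoilers.
Our results are stated in terms of the following quantity.

\begin{definition}
Fix a rank-based system. In an election with a unique winner $p$, a candidate
$d\ne p$ is a \emph{contender} if no voter ranks $d$ first and
$r(d)-\one\preceq r(p)$. The \emph{contender number} $\gamma_n(m)$ is the
largest number of contenders in such an election with $n$ voters and at most
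$m$ candidates. The contender number is
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{bounded} if $\gamma_n(m)=O(1)$ for every fixed $n$;
\item \emph{subpolynomial} if $\gamma_n(m)\le m^{o(1)}$ for every fixed $n$;
\item \emph{polynomial} if there are $n$ and $\varepsilon>0$ such that
$\gamma_n(m)\ge m^\varepsilon$ for all large $m$.
\end{itemize}
\end{definition}

\subsection{Parameterized Complexity}

A problem with parameter $\kappa$ is in FPT if some algorithm solves every
instance $I$ in time $f(\kappa)|I|^{O(1)}$, for some function $f$. It is
\wone-hard if the problem Clique below reduces to it within such a time bound,
with the new parameter bounded by a function of the old one. We refer to
Downey and Fellows~\cite{DF99} for the theory.

\subsection{Graphs}

Graphs are simple and undirected. The following problem is NP-complete and
\wone-complete.

\begin{description}\setlength{\itemsep}{0pt}
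\item[Name] Clique.
\item[Instance] A graph $G=([q],E)$ and $\kappa\in\N$.
\item[Parameter] $\kappa$.
\item[Question] Does $G$ have $\kappa$ pairwise adjacent vertices?
\end{description}

We may assume that $2\le\kappa\le q$ and $E\neq\emptyset$.

\section{Results}

\begin{table}[t]
\centering\small
\begin{tabular}{|l||l||l|l|l|}
\hline
 & Fallback & \multicolumn{3}{c|}{Rank-based, with contender number}\\
\cline{3-5}
Control & voting & bounded & subpolynomial & polynomial\\
\hline\hline
\multicolumn{5}{|l|}{\emph{Parameter $k+n$}}\\ \hline
Destructive, both types & FPT & FPT & FPT & FPT\\
Constructive, deleting & FPT & FPT & FPT & \wone-hard\\
Constructive, adding & \wone-hard & -- & -- & \wone-hard\\
\hline\hline
\multicolumn{5}{|l|}{\emph{Fixed number of voters}}\\ \hline
Destructive, both types & P & P & P & P\\
Constructive, deleting & P & P & time $2^{m^{o(1)}}$ & --\\
Constructive, adding & P & P & time $2^{m^{o(1)}}$ & NP-complete\\
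\hline
\end{tabular}
\caption{The results of this paper. The NP-completeness holds for a number of
voters that depends on the system. A dash means that we make no general
claim.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} summarizes the results. We give the algorithms first,
then the hardness theorem, and then the consequences for particular systems.

\subsection{Few Contenders}

Destructive control is easy whatever the contender number is.

\begin{theorem}\label{thm:destructive}
In fallback voting and in every rank-based system, destructive control by
adding and by deleting candidates can be solved in time
$(k+1)^{2n+1}(nm)^{O(1)}$.
\end{theorem}

\begin{proof}
The chair succeeds if and only if some other participant $d$ ends with
$r(d)\preceq r(p)$. Try every $d$, spending one unit of the budget if $d$ is a
spoiler. Adding or deleting any further candidate changes the $2n$ ranks of
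$p$ and $d$ by a fixed vector, and these changes add up. Going through the
candidates one at a time, maintain the attainable pairs of budget used and
total change. There are at most $(k+1)^{2n+1}$ such pairs.
\end{proof}

For constructive control we need to understand which vectors are at least as
good as that of the winner. Let $x\in[m]^n$. Put $\iota=2$ if $x=\one$, and
$\iota=1$ otherwise. Call $x$ \emph{viable} if $(\iota,m,\ldots,m)\succ x$.
The vector of a unique winner among at least two and at most $m$ candidates is
viable, because some loser holds position $\iota$ in some vote.

A \emph{border vector} for $x$ is a vector $r\in\{2,\ldots,m\}^n$ with
$r-\one\preceq x\prec r$. Two vectors are \emph{disjoint} if they differ in
every coordinate.

\begin{lemma}\label{lem:border}
Let $x\in[m]^n$ be viable. A family of border vectors for $x$ that are
disjoint from $x$ and from one another has at most $\gamma_n(nm)$ members.
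\end{lemma}

\begin{proof}
Place one candidate at the ranks $x$, and one at each vector of the family.
Fill each free place among the first $m$ places of each vote with a different
new candidate, and complete the votes arbitrarily. There are at most $nm$
candidates. Each new candidate has one rank at least $\iota$ and all other
ranks greater than $m$, and so is worse than $x$. Hence the candidate at $x$
is the unique winner, and the members of the family are contenders.
\end{proof}

Call $H\subseteq\N$ \emph{critical} for $x$ if the following holds for all
$r,r'\in[m]^n$. If no closed interval with endpoints $r_v$ and $r'_v$ meets
$H$, then $r\preceq x$ if and only if $r'\preceq x$.

\begin{lemma}\label{lem:critical}
Every viable $x\in[m]^n$ has a critical set of size at most
\[
h=n\,(\gamma_n(nm)+1)+1,
\]
and such a set can be found in time $m^{O(n)}$.
\end{lemma}

\begin{proof}
Greedily choose a maximal family as in Lemma~\ref{lem:border}. Let $H$ consist
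of $1$, the entries of $x$, and the entries of the chosen vectors. By
maximality, every border vector has an entry in $H$.

Suppose that $r$ and $r'$ violate the definition. The box that they span then
contains adjacent points with $z-\e_v\preceq x\prec z$. No entry of $z$ lies
in $H$, so all its entries are at least $2$. By monotonicity $z$ is a border
vector, a contradiction.
\end{proof}

In fallback voting we regard every $x$ as viable, and in the definition of a
critical set we also allow coordinates with $r_v=r'_v=\infty$. Here we can take
$h=1$. If $L(x)$ is finite, then a vector with no entry equal to $L(x)$ is at
least as good as $x$ exactly when more than half of its entries are below
$L(x)$. So $\{L(x)\}$ is critical. If $L(x)=\infty$, then only the number of
finite entries matters, and the empty set is critical.

\begin{theorem}\label{thm:deleting}
In fallback voting and in every rank-based system, constructive control by
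deleting candidates can be solved in time $(2nkh)^{O(nk)}m^{O(1)}$. It is
therefore in FPT for fallback voting, and whenever the contender number is
subpolynomial.
\end{theorem}

\begin{proof}
Assume $k\le m-2$, since otherwise the chair can delete all rivals of $p$. Let
$r(\cdot)$ denote the initial rank vectors. There are at most $(k+1)^n$
possibilities for the final vector $x$ of $p$, and we try each viable one.

Let $r^-(d)$ have the entries $\max(1,r_v(d)-k)$, and put
\[
R=\{d\ne p : r^-(d)\preceq x\}.
\]
A rival outside $R$ is still worse than $x$ after any $k$ deletions. A rival
with $r(d)\preceq x$ has to be deleted, so we discard $x$ if there are more
than $k$ of these. Every other $d\in R$ satisfies $r^-(d)\preceq x\prec r(d)$.
Thus some rank of $d$ lies in $[z,z+k]$ for an element $z$ of a critical set.
It follows that $|R|\le k+n(k+1)h$. The algorithm does not need to compute the
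critical set.

Call two candidates outside $R\cup\{p\}$ equivalent if, in every vote, they
precede the same ranked members of $R\cup\{p\}$. There are at most
$(|R|+2)^n$ classes. Try every way of taking at most $k$ candidates from $R$
and from these classes, using arbitrary distinct representatives of each
class. Test whether deleting them makes $p$ the unique winner.

Suppose that some solution gives $p$ the vector $x$. Replacing deleted
candidates by equivalent ones changes no final rank in $R\cup\{p\}$, and all
other candidates remain worse than $x$. So a solution is found, within the
stated time.

If the contender number is subpolynomial, then the factor $h^{O(nk)}$ is at
most $m$ once $m$ exceeds a bound depending only on $n$ and $k$. This gives the
last statement.
\end{proof}

\begin{theorem}\label{thm:fixed}
In fallback voting and in every rank-based system, both constructive problems
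can be solved in time $m^{O(n^2h)}$. For fixed $n$, this is polynomial for
fallback voting and for a bounded contender number, and it is $2^{m^{o(1)}}$
for a subpolynomial contender number.
\end{theorem}

\begin{proof}
Both problems ask for a set of participants that contains certain mandatory
candidates, has its size in a given range, and makes $p$ the unique winner.
Treat the set $\{p\}$ separately. Otherwise, guess the viable final vector $x$
of $p$, and compute a critical set $H$ with $|H|\le h$.

Guess the number of participants, and the number $\ell_v$ of ranked
participants in each vote $v$. For each $v$ and each $z\in H$ with
$z\le\ell_v$, guess the participant in position $z$ of $v$. Call these
candidates and $p$ the \emph{anchors}. Guess their final rank vectors,
consistently with the earlier guesses, so that all anchors except $p$ are worse
than $x$. There are $m^{O(n^2h)}$ guesses.

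Suppose a set of participants realizes the guesses, and let $d$ be a
participant who is not an anchor. No rank of $d$ lies in $H$. For each finite
rank of $d$, the anchors preceding $d$ in that vote determine which elements of
$H$ are smaller. Since $H$ is critical, the guesses decide whether
$r(d)\preceq x$, and we can test this on any vector that fits the description.
Exclude $d$ if the answer is yes or if no vector fits. Abandon the guesses if
this excludes a mandatory candidate.

It remains to choose participants, including the anchors and the mandatory
candidates, so that the guessed numbers are correct. Each of these $O(n^2h)$
numbers counts the participants in a fixed set of candidates. Dynamic
programming over the $m^{O(n^2h)}$ tuples of counts decides whether this is
possible.
\end{proof}

\subsection{Many Contenders}

We now prove the main theorem.

\begin{theorem}\label{thm:hard}
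Consider a rank-based system for which there are $n$ and $\varepsilon>0$ with
$\gamma_n(m)\ge m^\varepsilon$ for all large $m$.
\begin{enumerate}
\item Constructive control by adding candidates is NP-complete, and \wone-hard
for the parameter $k$, on elections with $14n$ voters.
\item Constructive control by deleting candidates is \wone-hard when
parameterized by $k$ plus the number of voters.
\end{enumerate}
\end{theorem}

Fix the system, $n$ and $\varepsilon$. We first express Clique as a list of
counting tests. We then find rank vectors that can carry out these tests, and
finally we assemble the election.

\paragraph{The tests.}
We use a cyclic version of the grid tiling problem with inequalities of Marx
and Sidiropoulos~\cite{MS14}. Let $(G,\kappa)$ be an instance of Clique, and
put $k=\kappa^2$. For all $i,j$ modulo $\kappa$, create a class $Z_{ij}$ of
\emph{selectors}. Each selector $s$ carries a pair $(\row(s),\col(s))$ of
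vertices. The class $Z_{ii}$ has one selector for each pair $(u,u)$. For
$i\ne j$, the class $Z_{ij}$ has one for each pair $(u,u')$ with
$\{u,u'\}\in E$. Let $\sigma$ be the total number of selectors, so that
$\sigma\ge k\ge4$.

A \emph{grid} consists of one selector $s_{ij}$ from each class, such that
\[
\row(s_{ij})\le\row(s_{i,j+1})\quad\text{and}\quad
\col(s_{ij})\le\col(s_{i+1,j})\qquad\text{for all } i,j.
\]
Since the indices are cyclic, all of these are equalities. The diagonal then
shows that $s_{ij}$ carries $(u_i,u_j)$ for certain vertices
$u_1,\ldots,u_\kappa$. Hence a grid exists if and only if $G$ has a clique of
size $\kappa$.

Number the classes $Z_1,\ldots,Z_k$. We define tests $c=1,\ldots,T$, in four
consecutive groups, and six \emph{tracks} $g=1,\ldots,6$. A test $c$ has on
each track $g$ a set $A_g(c)$ of selectors and a number $\nu_g(c)$. Each test
\emph{owns} one or two tracks, on which these data are as follows.
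\begin{enumerate}
\item For $l=1,\ldots,k-1$ there is a test that owns track 1, with
$A_1=Z_1\cup\cdots\cup Z_l$ and $\nu_1=l-1$.
\item The second group is the same on track 2, with the classes in reverse
order.
\item For $Z_l=Z_{ij}$ write $Z'_l=Z_{i,j+1}$. For each
$(l,\theta)\in[k]\times[q]$, in lexicographic order, there is a test that owns
tracks 3 and 5, with
\begin{align*}
A_3&=Z_1\cup\cdots\cup Z_{l-1}\cup\{s\in Z_l:\row(s)<\theta\}, & \nu_3&=l-1,\\
A_5&=\{s\in Z'_l:\row(s)\ge\theta\}\cup Z'_{l+1}\cup\cdots\cup Z'_k, &
\nu_5&=k-l.
\end{align*}
\item The fourth group is the same on tracks 4 and 6, with $\col$ in place of
$\row$ and $Z_{i+1,j}$ in place of $Z_{i,j+1}$.
\end{enumerate}
On a track that it does not own, a test has either $A_g=\emptyset$ and
$\nu_g=0$, or the set of all selectors and $\nu_g=k$. We choose between these
so that, as $c$ increases, the sets $A_g(c)$ grow on tracks 1 to 4 and shrink
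on tracks 5 and 6.

For a set $S$ of $k$ selectors, the \emph{excess} of $c$ on track $g$ is
$|S\cap A_g(c)|-\nu_g(c)$. It is zero unless $c$ owns $g$.

\begin{lemma}\label{lem:tests}
Let $S$ be a set of $k$ selectors. If $S$ is a grid, then no excess is
negative and every test has a positive excess. Otherwise, some test has no
positive excess.
\end{lemma}

\begin{proof}
The tests of the first two groups all have a positive excess if and only if,
for each $l<k$, the set $S$ has at least $l$ members in the first $l$ classes
and at least $k-l$ in the others. This means that $S$ has one member in each
class.

Suppose this is so, and let $s\in Z_l$ and $s'\in Z'_l$ belong to $S$. The test
$(l,\theta)$ of the third group has excesses in $\{0,1\}$. They are all zero
exactly when $\row(s')<\theta\le\row(s)$. This happens for no $\theta$ if and
only if $\row(s)\le\row(s')$. The fourth group checks the columns in the same
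way.
\end{proof}

\paragraph{The rank vectors.}
Take $7n$ indices, called \emph{base votes}, and give each a \emph{type} in
$[n]$, with seven base votes of each type. A vector $r\in\N^n$ is identified
with its repetition that has the value $r_\tau$ at all indices of type $\tau$.

In the next lemma, $x$ will be the final vector of $p$. The vector $y^c$ will
belong to a rival who stops being a threat when pushed back one place in
either of two base votes.

\begin{lemma}\label{lem:frame}
Given $K,\lambda,T\ge2$, one can compute in time polynomial in $K+\lambda+T$ a
number $m$, a vector $x=(x_{v,i})$ indexed by the base votes $v$ and by
$i\in[K]$, vectors $y^1,\ldots,y^T$ indexed by the base votes, an index
$(w,j)$ of $x$, and types $a\neq b$, such that the following hold.
\begin{enumerate}
\item Every vector in $\N^{7n}$ with at most seven entries below $m$ is worse
than $x$.
\item We have $x+\e_{w,j}\succ x$, and $x_{v,i+1}-x_{v,i}\ge\lambda-1$ for all
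$v$ and all $i<K$.
\item For every $c$ we have $y^c\preceq x$, and each of the types $a$ and $b$
has a base vote $v$ with $y^c+\e_v\succ x$.
\item For every type there are $T+1$ intervals that contain the entries of
that type of $x,y^1,\ldots,y^T$, respectively. They lie in increasing or in
decreasing order, at distance at least $2K\lambda$ from one another and from
zero. The order is increasing for $a$ and decreasing for $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Lambda=K\lambda$ and $t=4n^2T+2$. Choose a sufficiently large,
polynomially bounded $m$ with
\[
\gamma_n(m)\ \ge\ m^\varepsilon\ \ge\ n\,(3\Lambda(t+1))^{2^{n-1}}.
\]

\emph{Step 1: a monotone sequence of border vectors.}
The contenders in an election give pairwise disjoint border vectors for the
vector of the winner. By Dickson's lemma, the set of vectors in $\N^n$ that
are worse than $\one$ has finitely many $\le$-minimal elements. Every border
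vector for $\one$ agrees with one of them in some coordinate. So a winner with
vector $\one$ has only $O(1)$ contenders. For large $m$, the winner of an
election attaining $\gamma_n(m)$ therefore has a vector $x^\circ\ne\one$, and
viability gives
\begin{equation}\label{eq:viable}
(1,m,\ldots,m)\succ x^\circ .
\end{equation}

For each $x^\circ\in[m]^n$ satisfying~\eqref{eq:viable}, greedily compute a
maximal family of pairwise disjoint border vectors. Keep the $x^\circ$ with
the largest family. A vector can share a coordinate with at most $n$ members
of a pairwise disjoint family, so our family has at least $m^\varepsilon/n$
members.

Sort it by the first coordinate, and apply the Erd\H{o}s--Szekeres theorem to
each other coordinate in turn. This gives $3\Lambda(t+1)$ vectors along which
every coordinate is strictly monotone. Keep those in positions
$3\Lambda,6\Lambda,\ldots,3\Lambda t$, and call them $r^1,\ldots,r^t$. All
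their entries are at least $3\Lambda$, and consecutive vectors differ by at
least $3\Lambda$ in every coordinate.

Choose $i_0$ so that $r^{i_0}-\Lambda\one$ is a worst one among the vectors
$r^i-\Lambda\one$. By reversing the sequence if necessary, assume
$i_0\le t/2$. Let $I$ be the set of types that increase along the sequence,
and $J$ the set of those that decrease.

\emph{Step 2: the vector $x$.}
Start with the entries $r^{i_0}_\tau-\Lambda+(i-1)\lambda$ at the indices
$(v,i)$, where $\tau$ is the type of $v$. This vector is at most
$r^{i_0}-\one$, so it is at least as good as $x^\circ$. In each of $\Lambda$
rounds, raise every entry by one, one entry at a time. The final vector is at
least $r^{i_0}$, so it is worse than $x^\circ$.

Let $x$ be the last vector on the way with $x\preceq x^\circ$, and let $(w,j)$
be the entry raised next. Property 2 holds by construction. Property 1 follows
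from~\eqref{eq:viable}, repeated seven times. Since
$x\ge r^{i_0}-\Lambda\one$, the choice of $i_0$ gives
\begin{equation}\label{eq:sandwich}
r^i-\Lambda\one\ \preceq\ x\ \prec\ r^i\qquad\text{for all } i\in[t].
\end{equation}

\emph{Step 3: the vectors $y^c$.}
For $i=i_0+2,\,i_0+4,\ldots,\,i_0+2n^2T$, consider the box in $\N^{7n}$ whose
coordinates of type $\tau$ range over
\begin{equation}\label{eq:box}
[\,r^i_\tau-\Lambda,\ r^{i+1}_\tau\,]\ \text{ if }\tau\in I,\qquad
[\,r^i_\tau-\Lambda,\ r^{i-1}_\tau\,]\ \text{ if }\tau\in J.
\end{equation}
Its lowest point is at least as good as $x$, by~\eqref{eq:sandwich}. Raise
entries greedily to reach a point $y$ of the box that is $\le$-maximal subject
to $y\preceq x$.

If all entries with type in $I$ were at their upper limits, then
$y\ge r^{i+1}$, contrary to~\eqref{eq:sandwich}. So one of them, say at $v$,
is below its limit, and maximality gives $y+\e_v\succ x$. Comparing with
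$r^{i-1}$ gives such an entry with type in $J$.

Among the $n^2T$ values of $i$, some $T$ give the same pair of types
$(a,b)\in I\times J$. Their points, in order, are $y^1,\ldots,y^T$. This proves
property 3. Property 4 holds with the intervals
$[r^{i_0}_\tau-\Lambda,\,r^{i_0}_\tau+\Lambda]$ for $x$ and the
intervals~\eqref{eq:box} for the $y^c$.
\end{proof}

\paragraph{The election.}
The tests work only if $p$ ends with the vector $x$. We have no information
about how the system treats the other vectors that the chair could give to
$p$. We therefore add \emph{twins} of $p$. Unless the chair spends the whole
budget on selectors, one of the twins will tie with or beat $p$, by anonymity
and monotonicity alone.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We treat adding and deleting together. Given $(G,\kappa)$, define the
selectors and tests as above. The budget is $k=\kappa^2$. Put $K=2$ for adding
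and $K=k+2$ for deleting, and apply Lemma~\ref{lem:frame} with
$\lambda=2\sigma$.

Choose distinct base votes $v_1,\ldots,v_6$ other than $w$, one for each
track. For adding, $v_1,\ldots,v_4$ have type $a$, and $v_5,v_6$ have type
$b$. For deleting, the two types are interchanged. Each test owns at most one
track of each type. By permuting entries of $y^c$ within a type, we may thus
assume that
\begin{equation}\label{eq:push}
y^c+\e_{v_g}\succ x\qquad\text{whenever $c$ owns $g$.}
\end{equation}

The candidates are the selectors, the $T$ tests, $K$ twins, the members of
their escorts, and some fillers. One of the twins is the distinguished
candidate $p$. Each twin has a set of candidates as its \emph{escort}, and the
escorts are disjoint.
\begin{itemize}
\item For adding, the escort of $p$ consists of $k-1$ new candidates, and the
escort of the other twin is the set of selectors. The selectors are the
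spoilers, and all other candidates are qualified.
\item For deleting, the escort of $p$ is the set of selectors, and every other
escort consists of $\sigma-k+1$ new candidates.
\end{itemize}
Call an action of the chair \emph{regular} if it adds, or deletes, a set $S$
of exactly $k$ selectors. After a regular action the escort of $p$ has a size
$\ell$ that does not depend on $S$, and every other escort has size $\ell+1$.

Each base vote $v$ gives rise to $K!$ votes, each consisting of a \emph{head}
followed by a \emph{tail}. They are built as follows.
\begin{enumerate}
\item The head contains $K$ \emph{slots} and the $T$ tests, in the order of the
numbers $x_{v,i}$ and $y^c_v$. By property 4, the slots are all before or all
after the tests. There is one vote for each assignment of the twins to the
slots.
\item If $v=v_g$, insert the selectors into the run of tests, possibly at its
ends. For adding, do this so that the selectors ahead of each test $c$ form
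$A_g(c)$. For deleting, do it so that the selectors behind $c$ form $A_g(c)$.
This is possible because the sets $A_g(c)$ are nested in the direction that
the type of $v_g$ requires.
\item If $v=w$, a twin in a slot $i\ge j$ is immediately preceded by its
escort. The escorts of the twins in slots $i<j$ immediately follow slot $K$.
\item Insert new fillers in front of each test and each slot (and in front of
the escort attached to the slot, if any). Their numbers are fixed below. End
the head with $m+k$ further new fillers.
\item All remaining candidates form the tail.
\end{enumerate}
The $K!$ votes from one base vote use the same fillers in the same gaps, and
have the same tail.

After a regular action, the number of non-fillers ahead of $p$ depends only on
$v$ and on the slot of $p$. The number ahead of a test $c$ is a constant
depending on $v$ and $c$, plus $|S\cap A_g(c)|$ if $v=v_g$. We can therefore
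choose the numbers of fillers so that, after every regular action, the votes
from $v$ satisfy the following.
\begin{itemize}
\item[(a)] When $p$ is in slot $i$, its rank is $x_{v,i}$.
\item[(b)] The rank of test $c$ is $y^c_v$, plus its excess on track $g$ if
$v=v_g$.
\end{itemize}
None of the required numbers of fillers is negative. Consecutive slots have
prescribed ranks at least $2\sigma-1$ apart, with at most $\sigma$ non-fillers
between them. Since excesses lie in $[-k,k]$, any other two consecutive
prescribed ranks are at least $4K\sigma-2k$ apart, with at most $K\sigma$
non-fillers between them. The same bounds apply at the top of the vote.

For adding, the election has $14n$ voters and is built in polynomial time. For
deleting, it has $7n\,(k+2)!$ voters and is built in time $f(\kappa)q^{O(1)}$.
We claim that $G$ has a clique of size $\kappa$ if and only if the chair can
make $p$ the unique winner.

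\smallskip
From left to right: Let $S$ be a grid, and perform the regular action $S$. By
(a), the vector of $p$ is a permuted repetition of $x$. We check that everyone
else is worse than $x$.

A filler, a selector, or any other member of an escort lies in the head of at
most seven base votes. Ranks in a tail exceed $m$, so property 1 applies.

By (b) and Lemma~\ref{lem:tests}, the vector of a test $c$ is at least
$y^c+\e_{v_g}$ for a track $g$ that $c$ owns. So~\eqref{eq:push} applies.

Let $p'\ne p$ be a twin, placed in slot $i$ of a vote from $v$. If $v\ne w$ or
$i<j$, its rank is $x_{v,i}$. If $v=w$ and $i=j$, its rank is $x_{w,j}+1$,
because its escort is larger than that of $p$ by one. If $v=w$ and $i>j$, it
is preceded by $i-j+1$ escorts. At most one of these has size $\ell$, whereas
exactly one does when $p$ is in slot $i$. So its rank is at least $x_{w,i}$.
Each twin occupies each slot equally often, and hence
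$r(p')\succeq x+\e_{w,j}\succ x$.

\smallskip
From right to left: We first show that a successful action is regular. Any
other action adds or deletes at most $k-1$ selectors. Then some twin
$p'\ne p$ takes part whose remaining escort is no larger than that of $p$. For
adding, this is the other twin. For deleting, one of the $k+1$ other twins
survives, while $p$ keeps an escort of size at least $\sigma-k+1$. Let
$\delta\ge0$ be the difference between the two sizes.

Pair each vote with the vote from the same base vote in which $p$ and $p'$
have exchanged slots. Let these slots be $i<i'$. Within the pair, each of the
two twins occupies each of the two slots once. We compare their ranks slot by
slot.
\begin{itemize}
\item If the base vote is not $w$, or if $i'<j$, their ranks agree in both
slots.
\item If the base vote is $w$ and $i<j\le i'$, their ranks agree in slot $i$.
In slot $i'$, the rank of $p$ is larger by $\delta$.
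\item If the base vote is $w$ and $j\le i$, the rank of $p$ in slot $i$ is
larger by $\delta$. Their ranks agree in slot $i'$, which follows both
escorts.
\end{itemize}
These statements hold whichever other candidates have been deleted. So a
permutation of $r(p')$ is at most $r(p)$, and $p$ is not the unique winner.

A successful action is therefore regular, with some set $S$, and it makes
$r(p)$ equivalent to $x$. If $S$ were not a grid, then by
Lemma~\ref{lem:tests} and (b) some test $c$ would have
$r(c)\preceq y^c\preceq x$. So $S$ is a grid, and $G$ has a clique of size
$\kappa$.

Membership in NP follows from the efficiency of the system.
\end{proof}

A contender number can be neither subpolynomial nor polynomial, by being large
only for sparse ranges of $m$. The classification becomes exact if Clique is
assumed to be hard for all but finitely many graph sizes. Say that Clique is
solvable \emph{infinitely often} within a time bound if some algorithm for it
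meets that bound on all $q$-vertex instances, for infinitely many $q$.

\begin{corollary}\label{cor:exact}
Fix a rank-based system.
\begin{enumerate}
\item Assume that Clique is not solvable infinitely often in time
$f(\kappa)q^{O(1)}$, for any $f$. Then constructive control by deleting
candidates is in FPT for $k+n$ if and only if the contender number is
subpolynomial.
\item Assume that Clique is not solvable infinitely often in time
$2^{q^{o(1)}}$. Then constructive control by adding candidates is solvable in
time $2^{m^{o(1)}}$ for every fixed $n$ if and only if the contender number is
subpolynomial.
\end{enumerate}
\end{corollary}

\begin{proof}
The algorithms are those of Theorems~\ref{thm:deleting} and~\ref{thm:fixed}.
If the contender number is not subpolynomial, then there are $n$ and
$\varepsilon>0$ with $\gamma_n(m_0)\ge m_0^{2\varepsilon}$ for infinitely many
$m_0$. Since $\gamma_n$ is nondecreasing, $\gamma_n(m)\ge m^\varepsilon$ on
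each interval $[m_0,m_0^2]$.

The reductions use the growth hypothesis for a single value of $m$, which can
be taken to be $q^d$ for a constant integer $d$. For large $m_0$, the interval
contains a $d$th power. So the reductions work for infinitely many $q$.
Whenever Step 1 of Lemma~\ref{lem:frame} finds too small a family, we solve
Clique by exhaustive search instead.
\end{proof}

\subsection{Fallback Voting and Other Systems}

We can now answer the question of Erd\'elyi and Fellows.

\begin{theorem}\label{thm:fallback}
In Bucklin and fallback voting, with the parameter $k+n$, constructive control
by adding candidates is \wone-hard, and the other three problems are in FPT.
All four problems are in P for every fixed number of voters.
\end{theorem}

\begin{proof}
The algorithms are those of Theorems~\ref{thm:destructive},
\ref{thm:deleting} and~\ref{thm:fixed}. For the hardness, we use the theorem
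of Chen et al.~\cite{CFNT17} that making $p$ a plurality winner by adding at
most $k$ candidates is \wone-hard when parameterized by the number of voters.
One extra vote with $p$ on top turns ``a winner'' into ``the unique winner''.
Let the resulting instance have $n$ votes and $m$ candidates. We may assume
$k\le n$, since an added candidate who tops no vote can be left out.

We form $2n$ complete votes, each with $m$ new qualified candidates of its own.
\begin{enumerate}
\item Each of the $n$ given votes is preceded by its new candidates.
\item Each of $n$ further votes ranks the original candidates first, and then
its new candidates.
\end{enumerate}
The remaining candidates follow in any order. Whichever spoilers are added, a
new candidate is among the first $m+1$ in only one vote. A participating
original candidate with plurality score $s$ is among the first $m$ in $n$
votes, and among the first $m+1$ in $n+s$ votes. So a strict majority is first
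reached on level $m+1$, and the Bucklin winners are the plurality winners.
\end{proof}

To apply the general theorems to another system, it suffices to estimate its
contender number. For $\theta\in[0,1]$, let $Q_\theta(r)$ be the
$\max(1,\lceil\theta n\rceil)$th smallest entry of $r\in\N^n$. A
\emph{quantile average} compares the values $\int Q_\theta(r)\,d\mu(\theta)$,
for a probability measure $\mu$ on $[0,1]$, and prefers smaller values. Borda
voting, the trimmed means and the midrange are of this form.

\begin{proposition}\label{prop:examples}
The following hold for rank-based systems.
\begin{enumerate}
\item A scoring rule with points $\varphi(1)\ge\varphi(2)\ge\cdots$, where
$\varphi(1)>0$ and $\varphi(i)\to0$, has a bounded contender number. This
includes $t$-approval and reciprocal rank fusion.
\item A quantile average has a bounded contender number if $\mu$ is a point
mass, and a polynomial one otherwise.
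\item The rank product has a polynomial contender number.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The winner has at least $\varphi(1)$ points. So a contender has a rank $z$
with $\varphi(z-1)\ge\varphi(1)/n$, and there are finitely many such $z$.

2. For a point mass at $\theta$, each contender has a rank equal to
$Q_\theta(r(p))+1$. Thus $\gamma_n(m)\le n$.

Otherwise there is a fraction $j/n\in(0,1)$ for which $\omega=\mu([0,j/n])$
lies strictly between $0$ and $1$. A vector with $j$ entries $u$ and $n-j$
entries $u'\ge u$ has the value $\omega u+(1-\omega)u'$. Let $x=t\one$. For
$1\le i\le t-2$, the choice
\[
u=t-i,\qquad u'=t+1+\lfloor \omega i/(1-\omega)\rfloor
\]
gives a value in $(t,t+1]$, and hence a border vector disjoint from $x$.
Taking $i$ in steps of $\lceil(1-\omega)/\omega\rceil$ leaves $\Omega(t)$
pairwise disjoint vectors. The value of $(1,m,\ldots,m)$ is at least
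$(1-\omega)m$. So some $m=O(t)$ bounds all entries and makes $x$ viable, and
Lemma~\ref{lem:border} gives $\gamma_n(m)=\Omega(m)$.

3. The vector $x=(t,t)$ is viable for $m=t^2+1$. For $2\le i\le\sqrt t$, we
have
\[
(t+i-1)(t-i)\ \le\ t^2\ <\ (t+i)(t+1-i).
\]
So the vectors $(t+i,t+1-i)$ are border vectors, disjoint from $x$ and from
one another. Lemma~\ref{lem:border} gives $\gamma_2(m)=\Omega(m^{1/4})$.
\end{proof}

In particular, unless $\mathrm{FPT}=\wone$, the single quantiles are the only
quantile averages for which constructive control by deleting candidates is in
FPT for $k+n$.

\section{Conclusions and Open Questions}

Fallback voting owes its resistance to adding and deleting candidates to large
electorates. With a fixed number of voters, all four problems are in P. For
rank-based systems in general, we have traced the difficulty of constructive
control with few voters to the contender number. A subpolynomial contender
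number gives algorithms, and a polynomial one gives hardness, with no further
assumption on the form of the system.

Three questions remain. First, our reduction for deleting candidates needs
$k+2$ twins, because the chair may delete $k$ of them, and so its number of
voters grows with $k$. Does a polynomial contender number always make this
problem NP-hard for a fixed number of voters, as it is for Borda
voting~\cite{CFNT17}? Second, which systems with a subpolynomial contender
number have constructive control by adding candidates in FPT for $k+n$?
Third, is there a similar criterion for systems whose evaluation of a rank
vector depends on the number of candidates?

\end{document}
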